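\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Ppre}{P^{\mathrm{pre}}}
\newcommand{\tP}{\widetilde P}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}

\title{Sharp Convergence Rates for CVaR-Penalized Wasserstein Gradient Flows with Heavy-Tailed Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
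\maketitle

\begin{abstract}
Gamage et al.\ proposed fine-tuning generative models along the Wasserstein gradient flow of the Lipschitz-regularized KL divergence penalized by a squared Conditional Value-at-Risk (CVaR) discrepancy. They derived the velocity field of this flow and showed numerically that the penalty helps. We determine the long-time behavior of the flow, in any dimension, for targets with power-law tails of index $\nu>1$. Starting from any law with a finite moment of order $\nu+2$, in particular from any finite sample, the flow exists, and along every solution the loss decays at the exact rate $t^{-\nu/2}$. For $1<\nu<3$ we also find the exact rate of the time-averaged CVaR error. If the target has infinite variance, any positive penalty weight strictly improves this rate. For $1<\nu<2$ the improvement is from $t^{-(\nu-1)/2}$ to $t^{-1/2}$, which does not depend on the tail index. The gain is logarithmic at $\nu=2$ and disappears for $2<\nu<3$. The rate of the time-averaged Wasserstein-1 error is the same with and without the penalty.
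\end{abstract}

\section{Introduction}

Generative models for floods, insurance losses or asset returns are judged largely by their rarest outputs. For a heavy-tailed target these outputs are also the hardest to correct. The tail carries little mass, so it contributes little to a standard divergence, and mass must travel far to fill it.

Gamage, Gu, Zhang, Chen, Katsoulakis and Rey-Bellet \cite{Gamage} address this by moving the output law $\Ppre$ of a pre-trained model toward the target $P$ along the Wasserstein gradient flow of
\begin{equation}\label{eq:loss}
\F(Q)=D(Q)+\lambda\,\Delta(Q)^2,\qquad \Delta(Q)=\CVaR(P)-\CVaR(Q).
\end{equation}
Here $D(Q)=\KL^L(Q\|P)$ is the Lipschitz-regularized KL divergence, and $\CVaR$ is the smoothed Conditional Value-at-Risk of a risk function $g$. Their main theorem \cite[Theorem 2.6]{Gamage} computes the first variation of $\F$ and writes the flow as a transport equation. It does not show that the equation has a solution, that solutions approach $P$, or that the penalty makes them do so faster. There are several obstacles. The potential driving the flow is only Lipschitz, the two parts of the velocity can cancel, and an infinite-variance target lies at infinite Wasserstein-2 distance from every finite sample.

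We answer these three questions for power-law targets of index $\nu>1$. For $\nu\le1$ the CVaR of the target is infinite and the penalty is undefined. All parameters of the loss are arbitrary, and $Q_t$ denotes the flow.
\begin{itemize}
\item[\textbf{(I)}] The flow exists from every $\Ppre$ with finite second moment and satisfies the energy identity. For $\lambda>0$, every solution satisfies $\F(Q_t)\to0$ (Theorems \ref{thm:exist} and \ref{thm:global}).
\item[\textbf{(II)}] If $\Ppre$ has a finite moment of order $\nu+2$, then for every $\lambda\ge0$ every solution satisfies $\F(Q_t)\asymp D(Q_t)\asymp t^{-\nu/2}$ (Theorem \ref{thm:main}).
\item[\textbf{(III)}] If in addition $\nu<3$, then (Theorem \ref{thm:main})
\[
\frac1t\int_0^t|\Delta(Q_s)|\,ds\asymp\frac{t^{-(\nu-1)/2}}{1+\lambda\int_{|x|\le\sqrt t}(1+|x|^2)\,dP}.
\]
\end{itemize}
Statements (II) and (III) are our main result. Table \ref{tab} spells out (III). For the Student-$t$ target with $\nu=1.2$, one of the test cases of \cite{Gamage}, the time needed to bring the averaged CVaR error down to $\eta$ is of order $\eta^{-10}$ without the penalty and $\eta^{-2}$ with it.

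\begin{table}[ht]
\centering
\caption{Exact order of the time-averaged CVaR error.}\label{tab}
\begin{tabular}{lccc}\toprule
 & $1<\nu<2$ & $\nu=2$ & $2<\nu<3$\\\midrule
no penalty ($\lambda=0$) & $t^{-(\nu-1)/2}$ & $t^{-1/2}$ & $t^{-(\nu-1)/2}$\\
any $\lambda>0$ & $t^{-1/2}$ & $t^{-1/2}/\log t$ & $t^{-(\nu-1)/2}$\\\bottomrule
\end{tabular}
\end{table}

The divergence $D$ is due to Dupuis and Mao \cite{DM} and was developed in \cite{Birrell,Chen}. Its unpenalized flow was introduced by Gu et al.\ \cite{Gu}, who state the energy identity for smooth solutions and leave the PDE theory aside. The CVaR formula we use is that of Rockafellar and Uryasev \cite{RU}, smoothed as in \cite{KS}. CVaR also appears in reward fine-tuning \cite{Wang}, where the aim is not to learn a given law.

The exponent $\nu/2$ is familiar from the linear Fokker--Planck equation with a Cauchy-type equilibrium. There, upper bounds come from weak Poincar\'e and weak log-Sobolev inequalities \cite{RW,CGGR,CGG}; see \cite{CCG} for perturbed measures. Lower bounds come from comparing the tails of the solution and the target \cite{Hairer,He,BM}. These convergence results rely on a Markov semigroup, which the present nonlinear and nonlocal flow lacks. We borrow the tail comparison and the Lyapunov approach to weighted Poincar\'e inequalities \cite{BBCG,CGGR}. We also use a truncated version of the proximal Gibbs measure from mean-field Langevin dynamics \cite{NWS,Chizat}. The main new steps are an inequality that bounds the outward push of the penalty by the dissipation (Proposition \ref{prop:drift}), and a third-moment estimate that yields the lower bound in (III).

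Section \ref{sec:flow} constructs the flow, and Section \ref{sec:global} proves that it converges. Section \ref{sec:ineq} establishes the dissipation inequalities, from which Section \ref{sec:rates} derives the rates. Section \ref{sec:concl} concludes.

\section{The fine-tuning flow}\label{sec:flow}

Write $\jb x=(1+|x|^2)^{1/2}$, $M_k(Q)=\int\jb x^k\,dQ$ and $u_\pm=\max(\pm u,0)$. Let $\mathcal P_k$ be the set of probability measures on $\R^d$ with $M_k<\infty$, and let $\W_k$ be the Wasserstein distance. Fix $L,h>0$, $\alpha\in(0,1)$ and $\lambda\ge0$, and put $\kappa=1/(1-\alpha)$. Positive constants $c,C$ may depend on these parameters, on $d,P,g$, and on an upper bound $E$ for the loss. In statements about a solution they may also depend on that solution, but never on time. We write $\asymp$ for two-sided bounds with such constants. The following assumption holds throughout.

\begin{Assumption}\label{ass}
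(a) $P=e^{-V}dx$ with $V\in C^1(\R^d)$, and for some $\nu>1$ and $\delta\in(0,1]$,
\[
|x\cdot\nabla V(x)-(d+\nu)|\le C\jb x^{-\delta}.
\]
(b) $g(x)=G(|x|)\ge0$ is $C^1$ on $\R^d$, where $G$ is convex, $G'>0$ on $(0,\infty)$, and $G(s)-s$ is bounded.
\end{Assumption}

Integrating (a) along rays gives $e^{-V}\asymp\jb x^{-d-\nu}$. Condition (a) covers every finite mixture of elliptical Student-$t$ laws whose smallest index $\nu$ exceeds $1$. As in \cite[Theorem 2.6]{Gamage}, $g$ is $C^1$. It may equal $|x|$ outside an arbitrarily small ball. We set
\[
p=\nu+2,\qquad m(s)=\int_{|x|\le s}\jb x^2\,dP .
\]
For $s\ge2$, $m(s)$ is of order $s^{2-\nu}$, $\log s$ or $1$ according as $\nu<2$, $\nu=2$ or $\nu>2$.

\paragraph{The divergence term.}
For $Q\in\mathcal P_1$,
\begin{equation}\label{eq:dual}
D(Q)=\inf_\gamma\big\{\KL(\gamma\|P)+L\W_1(Q,\gamma)\big\}
=\sup_{\mathrm{Lip}(\phi)\le L}\Big\{\int\phi\,dQ-\log\int e^\phi dP\Big\}<\infty,
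\end{equation}
and the supremum is attained \cite{DM,Birrell,Chen}. The infimum is attained because the sublevel sets of $\KL(\cdot\|P)$ are weakly compact.

\begin{Definition}
An optimal pair for $Q\in\mathcal P_1$ consists of an $L$-Lipschitz function $\phi$ such that $\gamma=e^\phi P$ is a probability measure, and a coupling $\pi(dx,dy)$ of $Q$ and $\gamma$ such that $\phi(x)-\phi(y)=L|x-y|$ $\pi$-a.e.
\end{Definition}

Optimal pairs exist. Take optimizers $\gamma,\phi$ in \eqref{eq:dual} with $\int e^\phi dP=1$. The inequalities $\int\phi\,d\gamma\le\KL(\gamma\|P)$ and $\int\phi\,d(Q-\gamma)\le L\W_1(Q,\gamma)$ add up to an equality, so both are equalities. Hence $\gamma=e^\phi P$, and any $\W_1$-optimal coupling will do. Conversely, every optimal pair satisfies
\[
D(Q)=\int\phi\,dQ=\KL(\gamma\|P)+L\int|x-y|\,d\pi,\qquad \int|x-y|\,d\pi=\W_1(Q,\gamma).
\]
Since $\gamma$ has a density, $\phi$ is differentiable at $y$ for $\pi$-a.e.\ $(x,y)$, and
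\begin{equation}\label{eq:ray}
\nabla\phi(y)=L\frac{x-y}{|x-y|}\qquad\pi\text{-a.e. on }\{x\ne y\}.
\end{equation}

\paragraph{The penalty term.}
Let $r_h(u)=h\log(1+e^{u/h})$ and $\sigma(u)=1/(1+e^{-u})$. Then
\[
\CVaR(Q)=\min_{z\in\R}\Psi_Q(z),\qquad \Psi_Q(z)=z+\kappa\int r_h(g-z)\,dQ .
\]
The unique minimizer $q$ solves $\int\sigma((g-q)/h)\,dQ=1-\alpha$ \cite[Proposition 2.2]{Gamage}. By strict monotonicity, $q$ is weakly continuous in $Q$ and bounded on tight families. Also $\CVaR(Q)\ge\int g\,dQ$, and $\CVaR$ is $\kappa$-Lipschitz for $\W_1$. Since $D$ is $L$-Lipschitz for $\W_1$, $\F$ is Lipschitz on $\W_1$-bounded sets. Put
\[
\psi=\kappa\,r_h(g-q),\qquad \eps=2\lambda\Delta(Q).
\]
The function $\psi\ge0$ is radial, and we write $\psi'$ for its radial derivative. This derivative is nondecreasing and positive on $(0,\infty)$. For bounded $q$,
\begin{equation}\label{eq:psi}
|\psi-\kappa\jb x|\le C,\qquad \psi'\le\kappa,\qquad \psi'\ge c\ \text{ on }[1,\infty).
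\end{equation}

\paragraph{The velocity field.}
The velocity in \cite{Gamage} is $-\nabla\phi(x)+\eps\nabla\psi(x)$. It need not be defined where $Q$ has mass: for $Q=\delta_0$ one has $\phi=\mathrm{const}-L|x|$. We therefore evaluate $\nabla\phi$ at the partner point $y$, and define
\[
\xi(x,y)=\nabla\phi(y)-\eps\nabla\psi(x),\qquad \I=\int|\xi|^2d\pi .
\]
If $\phi$ is differentiable at $x$, then $\nabla\phi(x)=\nabla\phi(y)$ for $\pi$-a.e.\ such pair. Thus $-\xi$ agrees with the velocity of \cite{Gamage} wherever the latter is defined.

\begin{Lemma}[Bounds on sublevel sets]\label{lem:basic}
The measures $Q\in\mathcal P_1$ with $\F(Q)\le E$, and the corresponding $\gamma$, form tight families. For such $Q$ and any optimal pair, $|q|+|\phi(0)|\le C$ and
\begin{gather}
\phi(x)\le C+(d+\nu)\log\jb x,\label{eq:log}\\
|x-y|\le C\big(1+\log\jb y+\phi_-(y)\big)\quad\pi\text{-a.e.},\qquad M_k(Q)\asymp M_k(\gamma)\quad(1\le k\le p),\label{eq:disp}\\
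\Delta\le\int\psi\,d(P-Q)\le\Delta+CD,\qquad \Big|\Delta-\int\psi\,d(P-\gamma)\Big|\le CD.\label{eq:lin}
\end{gather}
\end{Lemma}
\begin{proof}
The bounds $\KL(\gamma\|P)\le E$ and $\W_1(Q,\gamma)\le E/L$ give tightness, and hence the bound on $q$. A fixed ball has $\gamma$-mass at least $1/2$, so $\phi(0)\ge-C$. The inequality $1\ge\gamma(B(x,1))\ge ce^{\phi(x)}\jb x^{-d-\nu}$ gives \eqref{eq:log}.

Consequently $L|x-y|\le C+(d+\nu)\log\jb x+\phi_-(y)$. Insert $\log\jb x\le\log\jb y+\log(1+|x-y|)$ and absorb the last term to get the first part of \eqref{eq:disp}. It implies $\jb x\le C(\jb y+\phi_-(y))$ and $\jb y\le C(\jb x+\phi_-(y))$. Since $\int\phi_-^k\,d\gamma=\int\phi_-^ke^{-\phi_-}dP\le C$, the moments are comparable.

Finally, $\int\psi\,d(P-Q)-\Delta=\Psi_P(q)-\min\Psi_P\ge0$. This is at most $C\Psi_P'(q)^2$, because $\Psi_P$ is strongly convex on bounded intervals. By Pinsker's inequality,
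\[
|\Psi_P'(q)|=\kappa\Big|\int\sigma\Big(\frac{g-q}h\Big)d(Q-P)\Big|\le C\W_1(Q,\gamma)+C\|\gamma-P\|_{\mathrm{TV}}\le C\sqrt D .
\]
The last claim follows from $|\int\psi\,d(Q-\gamma)|\le\kappa\W_1(Q,\gamma)\le CD$.
\end{proof}

\begin{Lemma}[Compactness]\label{lem:lsc}
Let $\F(Q_n)$ and $M_1(Q_n)$ be bounded, and let $(\phi_n,\pi_n)$ be optimal pairs. Along a subsequence, $Q_n\to Q$ and $\pi_n\to\pi$ weakly, $\phi_n\to\phi$ locally uniformly, and $\eps_n\to\eps_\infty$. The pair $(\phi,\pi)$ is optimal for $Q$, and, with $\psi$ associated with $Q$,
\[
\int|\nabla\phi(y)-\eps_\infty\nabla\psi(x)|^2d\pi\le\liminf_n\I_n .
\]
\end{Lemma}
\begin{proof}
The convergences follow from Lemma \ref{lem:basic} and the Arzel\`a--Ascoli theorem. By tightness, $\int e^\phi dP=1$ and the condition $\phi_n(x)-\phi_n(y)=L|x-y|$ passes to the limit. By Scheff\'e's lemma $e^{\phi_n}\to e^\phi$ in $L^1(P)$, and $\nabla\phi_n\to\nabla\phi$ weakly-$*$ in $L^\infty$. Hence $\int\nabla\phi_n\cdot\zeta\,d\gamma_n\to\int\nabla\phi\cdot\zeta\,d\gamma$ for every bounded measurable $\zeta$. Taking $\zeta=\nabla\phi$ gives $\int|\nabla\phi|^2d\gamma\le\liminf\int|\nabla\phi_n|^2d\gamma_n$.

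The fields $\eps_n\nabla\psi_n$ converge uniformly to the bounded continuous field $b=\eps_\infty\nabla\psi$. It remains to treat the cross term. By \eqref{eq:ray},
\[
\int\nabla\phi_n(y)\cdot b(x)\,d\pi_n=\int\nabla\phi_n\cdot b\,d\gamma_n+L\int(b(x)-b(y))\cdot\frac{x-y}{|x-y|}\,d\pi_n .
\]
The last integrand, set to zero on the diagonal, is bounded and continuous. Both terms therefore converge to their counterparts for $(\phi,\pi)$.
\end{proof}

\begin{Lemma}[One-sided expansion]\label{lem:expand}
Let $(\phi,\pi)$ be optimal for $Q$, let $w\in L^2(\pi;\R^d)$, and let $Q^s=(x+sw(x,y))_\#\pi$. As $s\to0$ from either side,
\[
\F(Q^s)\le\F(Q)+s\int\xi\cdot w\,d\pi+o(|s|).
\]
\end{Lemma}
\begin{proof}
For $\zeta\in C_c^\infty(\R^d;\R^d)$ let $\gamma^s=(\mathrm{id}+s\zeta)_\#\gamma$. A change of variables and an integration by parts give
\begin{align*}
\KL(\gamma^s\|P)-\KL(\gamma\|P)&=\int\big[V(y+s\zeta)-V(y)-\log\det(I+s\nabla\zeta)\big]d\gamma\\
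&=s\int\nabla\phi\cdot\zeta\,d\gamma+o(|s|).
\end{align*}
Also $\W_1(Q^s,\gamma^s)\le\int|x-y+s(w-\zeta(y))|\,d\pi$. Expand this by dominated convergence and use \eqref{eq:ray} and \eqref{eq:dual} to obtain
\[
D(Q^s)\le D(Q)+s\int\nabla\phi(y)\cdot w\,d\pi+2L|s|\int_{\{x=y\}}|w-\zeta(y)|\,d\pi+o(|s|).
\]
The last integral can be made arbitrarily small by the choice of $\zeta$.

Let $q^s$ minimize $\Psi_{Q^s}$, so that $q^s\to q$. The increment $\CVaR(Q^s)-\CVaR(Q)$ lies between the values of $\Psi_{Q^s}-\Psi_Q$ at $q^s$ and at $q$. By dominated convergence, both equal $s\int\nabla\psi(x)\cdot w\,d\pi+o(|s|)$. The claim follows.
\end{proof}

\begin{Definition}
A solution starting from $\Ppre\in\mathcal P_2$ is a weakly continuous curve $(Q_t)_{t\ge0}$ with $Q_0=\Ppre$, together with a Borel field $v$, such that:
\begin{itemize}
\item $\int_0^T\!\int|v_t|^2dQ_t\,dt<\infty$ for all $T$, and $\partial_tQ_t+\nabla\cdot(Q_tv_t)=0$ in distributions;
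\item for a.e.\ $t$ there is an optimal pair $(\phi_t,\pi_t)$ for $Q_t$ with $v_t(x)=-\xi_t(x,y)$ $\pi_t$-a.e.
\end{itemize}
\end{Definition}

\begin{Theorem}[Existence and energy identity]\label{thm:exist}
For every $\Ppre\in\mathcal P_2$ a solution exists. Along every solution, $\F(Q_t)$ is locally absolutely continuous and, for a.e.\ $t$,
\begin{equation}\label{eq:energy}
\frac d{dt}\F(Q_t)=-\I_t=-\int|v_t|^2dQ_t,\qquad |v_t|\le L+2\kappa\sqrt{\lambda\F(\Ppre)}\quad Q_t\text{-a.e.}
\end{equation}
\end{Theorem}
\begin{proof}
Let $(Q_t,v_t)$ satisfy the first condition of the definition. By the superposition principle \cite[Theorem 8.2.1]{AGS}, there is a random absolutely continuous path with $Y_t\sim Q_t$ and $\dot Y_t=v_t(Y_t)$. As an $L^2$-valued curve it is locally absolutely continuous and differentiable a.e. Hence $\F(Q_t)$ is locally absolutely continuous, and $\W_2(Q_{t+s},(\mathrm{id}+sv_t)_\#Q_t)=o(|s|)$ for a.e.\ $t$. Lemma \ref{lem:expand}, used for both signs of $s$, shows that for a.e.\ $t$ and every optimal pair,
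\begin{equation}\label{eq:chain}
\frac d{dt}\F(Q_t)=\int\xi_t(x,y)\cdot v_t(x)\,d\pi_t .
\end{equation}
For a solution this gives \eqref{eq:energy}, since $|\eps|\le2\sqrt{\lambda\F}$.

For existence, let $\I_{\min}(Q)$ be the infimum of $\I$ over optimal pairs. By Lemma \ref{lem:lsc} it is attained and is lower semicontinuous for $\W_1$. Lemma \ref{lem:expand} with $w=-\xi$ shows that the local $\W_2$-slope of $\F$ satisfies $|\partial\F|^2\ge\I_{\min}$.

On $\W_2$-bounded sets, weak convergence implies $\W_1$-convergence, so $\F\ge0$ is weakly continuous there. The theory of minimizing movements \cite{JKO}, \cite[Sections 3.1--3.4]{AGS} then gives the following. Along a sequence of steps $\tau\downarrow0$, De Giorgi's variational interpolants $Q^\tau_t$ are $\W_2$-bounded on bounded time intervals and converge weakly, for each $t$, to a locally absolutely continuous curve $Q_t$ starting at $\Ppre$. Moreover, there are measurable $\Gamma_\tau(t)\ge|\partial\F|(Q_t^\tau)$ such that, for all $T$,
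\[
\F(Q_T)+\frac12\int_0^T|Q'|^2(t)\,dt+\frac12\int_0^T\liminf_\tau\Gamma_\tau(t)^2dt\le\F(Q_0),
\]
where $|Q'|$ is the metric speed. By \cite[Theorem 8.3.1]{AGS} the curve has a velocity field with $\|v_t\|_{L^2(Q_t)}=|Q'|(t)$. Also $\liminf_\tau\Gamma_\tau(t)^2\ge\I_{\min}(Q_t)$. Choose $\pi_t$ attaining $\I_{\min}(Q_t)$. By \eqref{eq:chain}, the last display implies $\int_0^T\!\int|v_t+\xi_t|^2d\pi_t\,dt\le0$. Thus the curve is a solution.
\end{proof}

Since the paths $Y_t$ have bounded speed, finite moments stay finite. If $M_k(\Ppre)<\infty$ and $H\in C^1$ satisfies $|\nabla H|\le C\jb x^{k-1}$, then $\frac d{dt}\int H\,dQ_t=\int\nabla H\cdot v_t\,dQ_t$ for a.e.\ $t$.

\section{Global convergence}\label{sec:global}

Let $\Lg H=\nabla\cdot\nabla H-\nabla V\cdot\nabla H$. Although the flow is not a diffusion, convex test functions satisfy a one-sided Fokker--Planck inequality.

\begin{Lemma}[Convex test functions]\label{lem:convex}
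Let $H$ be convex with locally Lipschitz gradient. If $\nabla H\in L^1(Q)\cap L^1(\gamma)$ and $\Lg H\in L^1(\gamma)$, then
\[
-\int\nabla H(x)\cdot\xi\,d\pi\le\int\Lg H\,d\gamma+\eps\int\nabla H\cdot\nabla\psi\,dQ .
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:ray} and convexity, $(\nabla H(x)-\nabla H(y))\cdot\nabla\phi(y)\ge0$ $\pi$-a.e. Integration by parts with a cutoff gives $-\int\nabla H\cdot\nabla\phi\,d\gamma=\int\Lg H\,d\gamma$.
\end{proof}

The next theorem shows that the two parts of the velocity cannot balance away from the target, however large $\lambda$ is.

\begin{Theorem}\label{thm:global}
If $\lambda>0$ and $\Ppre\in\mathcal P_2$, then $\F(Q_t)\to0$ along every solution.
\end{Theorem}
\begin{proof}
By \eqref{eq:energy}, $\int_0^\infty\I_t\,dt\le\F(Q_0)$, and so $M_2(Q_t)\le C(1+t)$. Choose $t_n\to\infty$ with $t_n\I_{t_n}\to0$, and write $Q_n=Q_{t_n}$. Then $M_2(Q_n)\I_n\to0$. Since $\lambda>0$, $\CVaR(Q_n)$ is bounded, and hence so is $M_1(Q_n)$. Lemma \ref{lem:lsc} provides a limit with
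\begin{equation}\label{eq:stat}
\nabla\phi(y)=\eps_\infty\nabla\psi(x)\qquad\pi\text{-a.e.}
\end{equation}
Note that $\gamma$ is equivalent to Lebesgue measure.

\emph{Suppose $\eps_\infty>0$.} By \eqref{eq:ray} and \eqref{eq:stat}, $\pi$-a.e.\ we have $y=\tau x\neq0$ with $\tau\le1$. If $\tau>0$, then $\partial_r\phi(y)=\eps_\infty\psi'(|x|)\ge\eps_\infty\psi'(|y|)$. If $\tau<0$, the segment $[y,x]$ contains $0$, so $\phi(x)=\phi(0)+L|x|$ and $\phi(y)=\phi(0)-L|y|$. For two pairs $(x,y),(x',y')$ of the latter type, the Lipschitz bound gives $|x|+|y'|\le|x-y'|$. All these $y$ therefore lie on a single half-line. Off this half-line, $\partial_r\phi\ge\eps_\infty\psi'$ a.e. So $\phi$ grows linearly along some ray, contrary to \eqref{eq:log}.

\emph{Suppose $\eps_\infty<0$.} Now $y=\tau x$ with $\tau\ge1$, and $|\eps_\infty|\psi'(|x|)=L$ when $\tau>1$. Thus
\[
\nabla\phi(y)=-\min\{|\eps_\infty|\psi'(|y|),L\}\,\frac y{|y|}\quad\text{a.e.},
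\]
and $\phi$ is radial and nonincreasing. For every $z$, the inequality $|x|\le|y|$ and Chebyshev's association inequality give
\[
\int r_h(g-z)\,dQ\le\int r_h(g-z)\,d\gamma\le\int r_h(g-z)\,dP.
\]
Hence $\Delta(Q)\ge0$. On the other hand, apply Lemma \ref{lem:convex} to $H=\frac12(|x|-\rho)_+^2$ with $\rho\ge1$, for which $\Lg H\le C\mathbf 1_{\{|x|>\rho\}}$. For large $n$ this gives
\[
c|\eps_n|\int(|x|-\rho)_+\,dQ_n\le C\gamma_n(|x|>\rho)+(M_2(Q_n)\I_n)^{1/2}.
\]
So $|x|$ is uniformly integrable under $Q_n$, and $Q_n\to Q$ in $\W_1$. Therefore $\Delta(Q)=\eps_\infty/(2\lambda)<0$, a contradiction.

We conclude that $\eps_\infty=0$, and \eqref{eq:stat} gives $\phi=0$. By \eqref{eq:log} and the bound on $M_1(Q_n)$, $D(Q_n)\le\int(\phi_n)_+\,dQ_n\to0$. Thus $\F(Q_n)\to0$, and $\F(Q_t)$ is nonincreasing.
\end{proof}

\section{Dissipation inequalities in the tail}\label{sec:ineq}

In this section $Q\in\mathcal P_1$ is any measure with $\F(Q)\le E$ and $|\eps|\le\eps_*$, and $(\phi,\pi)$ is any optimal pair. The constant $\eps_*>0$ is chosen below and satisfies $\kappa\eps_*\le\min(1,L/2)$. In particular $\I\le4L^2$.

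We compare $\gamma$ with the target tilted by the penalty. The tilt must be truncated, since $P$ has no exponential moments. For a constant $a\ge1$, put
\[
U=\min(\eps\psi,a),\qquad \tP=\frac{e^UP}{\int e^UdP},\qquad f=\Big(\frac{d\gamma}{d\tP}\Big)^{1/2},\qquad \Sigma=\int\psi\,d(\tP-P).
\]
Let $\bar f$ be the Lebesgue average of $f$ over the ball $B_2=\{|x|<2\}$, and let $k=\kappa\eps_-$. Once $a$ is fixed, \eqref{eq:psi} and Lemma \ref{lem:basic} give
\[
\bar f\asymp1,\qquad \frac{d\tP}{dx}\asymp\omega:=\jb x^{-d-\nu}e^{-k\jb x}.
\]

\begin{Lemma}[Comparison with the tilted target]\label{lem:tilt}
For $a$ large enough and then $\eps_*$ small enough,
\begin{gather}
\pi(x\ne y)+\int|\nabla f|^2d\tP+\int(f-\bar f)^2(\jb x^{-1}+k)^2d\tP\le C\I,\label{eq:hardy}\\
\F(Q)+|\eps|^\nu\le C\big(\KL(\gamma\|\tP)+\W_1(Q,\gamma)\big).\label{eq:gibbs}
\end{gather}
If $\eps\ne0$, then also
\begin{equation}\label{eq:sigma}
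\eps\Sigma\ge c\,\eps^2m(1/|\eps|)\ge c'|\eps|^\nu .
\end{equation}
If $\eps>0$, then $\I>0$.
\end{Lemma}
\begin{proof}
\emph{Gradient bound.} Off the diagonal, $|\xi|\ge L/2$ by \eqref{eq:ray}. Hence $\pi(x\ne y)\le4\I/L^2$, and $|\nabla\phi(y)-\eps\nabla\psi(y)|\le3|\xi|$ $\pi$-a.e. So
\[
\int|\nabla\phi-\eps\nabla\psi|^2d\gamma\le9\I .
\]
If $\eps>0$, the set $\Omega=\{\eps\psi>a\}$ equals $\{|x|>s\}$ with $s\ge a/(2\kappa\eps)\ge1$. Apply the divergence theorem to $e^{\phi-V}x/|x|$ on $\Omega$. The flux through $\partial\Omega$ is negative, and the flux at infinity vanishes along a sequence of radii. Therefore
\[
\int_\Omega\partial_r\phi\,d\gamma\le\int_\Omega\partial_rV\,d\gamma\le\frac{C\eps}a\gamma(\Omega),
\]
with $C$ independent of $a$. For large $a$ it follows that
\[
c\,\eps\,\gamma(\Omega)\le\int_\Omega(\eps\psi'-\partial_r\phi)\,d\gamma\le3\sqrt{\I\gamma(\Omega)}.
\]
Thus $0<\eps^2\gamma(\Omega)\le C\I$. For either sign of $\eps$ we obtain $\int|\nabla f|^2d\tP=\frac14\int|\nabla\phi-\nabla U|^2d\gamma\le C\I$.

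\emph{Hardy inequality.} Let $\varpi(s)=s^{-1-\nu}e^{-ks}$ and $\zeta(s)=s^{-1}+k$. Then $-(\zeta\varpi)'\ge\zeta^2\varpi$. If $u$ is locally Lipschitz and $u(1)=0$, integration by parts gives $\int_1^Su^2\zeta^2\varpi\le2\int_1^Suu'\zeta\varpi$ for all $S>1$. Hence
\[
\int_1^\infty u^2\zeta^2\varpi\,ds\le4\int_1^\infty(u')^2\varpi\,ds.
\]
Apply this along rays to $\chi\cdot(f-\bar f)$, where $\chi$ is a smooth cutoff equal to $0$ on $B_1$ and to $1$ outside $B_2$. The remaining terms are bounded by $C\int_{B_2}(f-\bar f)^2dx$, which is at most $C\I$ by the Poincar\'e inequality on $B_2$. This proves \eqref{eq:hardy}.

\emph{Cost of the tilt.} In the rest of the proof, constants do not depend on $a$. If $\eps=0$, then \eqref{eq:gibbs} is immediate, so let $\eps\neq0$. Put $\bar U=\int U\,dP$ and $\Lambda=\log\int e^{U-\bar U}dP$. We have $|\bar U|\le C|\eps|$. Thus $|U-\bar U|\ge|\eps||x|/4$ whenever $R_0\le|x|\le1/|\eps|$, for a fixed $R_0$. Since $e^z-1-z\ge c\min(z^2,1)$, for small $\eps_*$ we get
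\begin{equation}\label{eq:Lambda}
\Lambda\ge c\,\eps^2m(1/|\eps|)\ge c'|\eps|^\nu .
\end{equation}
Both $\eps\psi-U=(\eps\psi-a)_+$ and $e^U$ are nondecreasing in $|x|$ when $\eps>0$, and $\eps\psi=U$ when $\eps<0$. Hence
\[
\eps\Sigma\ge\int U\,d(\tP-P)=\KL(\tP\|P)+\Lambda\ge\Lambda,
\]
which gives \eqref{eq:sigma}. Next,
\[
\KL(\gamma\|\tP)=\KL(\gamma\|P)+\int U\,d(P-\gamma)+\Lambda .
\]
By \eqref{eq:lin},
\[
\int U\,d(P-\gamma)\ge\eps\int\psi\,d(P-\gamma)-\int(\eps\psi-a)_+\,dP\ge2\lambda\Delta^2-C|\eps|D-Ca^{1-\nu}|\eps|^\nu .
\]
Combining this with \eqref{eq:Lambda},
\[
\KL(\gamma\|\tP)+L\W_1(Q,\gamma)\ge(1-C|\eps|)D+2\lambda\Delta^2+(c'-Ca^{1-\nu})|\eps|^\nu .
\]
Taking $a$ large and $\eps_*$ small proves \eqref{eq:gibbs}.
\end{proof}

We now fix $a$ and $\eps_*$, and put $\beta=1/(2d\nu^2)$ and $\theta=(p+1)/(p+2)<1$.

\begin{Proposition}[Loss, dissipation and tail mass]\label{prop:loj}
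Let $j=1$ if $\eps\ge0$ and $j=2$ if $\eps<0$. For $\rho\ge1$ put
\[
X=\rho^{-\nu}+\rho^2\I+\int_{\jb x>\rho}(\jb x/\rho)^j\,d\gamma .
\]
Then
\begin{equation}\label{eq:wlsi}
\F(Q)+|\eps|^\nu\le C\rho^{-\nu}(\rho^\nu X)^{1+\beta}.
\end{equation}
In particular, if $R\ge1+2L$ and $M_p(Q)\le bR^2$, then
\begin{equation}\label{eq:loj}
\F(Q)+|\eps|^\nu\le C_bR^{-\nu}(1+R^p\I)^\theta .
\end{equation}
\end{Proposition}
\begin{proof}
We bound the two terms on the right of \eqref{eq:gibbs}. Note that $\rho^\nu X\ge1$. By \eqref{eq:disp} and \eqref{eq:hardy},
\[
\W_1(Q,\gamma)\le C\rho\,\pi(x\ne y)+C\int_{\jb y>\rho}\frac{\jb y}\rho\,d\gamma+C\int_{\phi_->\rho}\phi_-e^{-\phi_-}dP\le CX .
\]
Splitting at $\jb x=\rho$ and using \eqref{eq:hardy} also gives $\int(f-\bar f)^2d\tP\le CX$.

Let $u=(f-2\bar f)_+\sqrt\omega$. Then $u^2dx\le C\,d\gamma$ and $\int u^2dx\le CX$. Since $|\nabla\log\omega|\le C(\jb x^{-1}+k)$, \eqref{eq:hardy} gives
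\[
\int(|\nabla u|^2+k^2u^2)\,dx\le C\I\le C\rho^{-2}X.
\]
For $z\ge0$ we have $z^2\log z^2-z^2+1\le C(z-1)^2+C(z-2)_+^2\log z$. Taking $z=f/\bar f$, and using $\bar f^2-1-\log\bar f^2\ge0$, we get
\[
\KL(\gamma\|\tP)\le\int\Big[f^2\log\frac{f^2}{\bar f^2}-f^2+\bar f^2\Big]d\tP\le CX+C\int u^2\log_+\frac{u^2}\omega\,dx .
\]
Moreover,
\[
\log_+\frac{u^2}\omega\le\beta^{-1}(\rho^{d+\nu}u^2)^\beta+(d+\nu)\log_+\frac{\jb x}\rho+k\jb x .
\]
The second term contributes at most $CX$. So does the third, which is present only when $j=2$, because $k\jb x\le k^2\rho^2+\jb x^2/\rho^2$. For the first, the Gagliardo--Nirenberg inequality gives
\[
\int u^{2+2\beta}dx\le C\|\nabla u\|_2^{d\beta}\|u\|_2^{2+2\beta-d\beta}\le C\rho^{-d\beta}X^{1+\beta}.
\]
This proves \eqref{eq:wlsi}.

For \eqref{eq:loj}, let $Z=R^p\I$ and $\rho=R(1+Z)^{-1/(p+2)}$. We have $\rho\ge1$ because $\I\le4L^2$. By \eqref{eq:disp},
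\[
\rho^\nu X\le1+\rho^p\I+\rho^{-2}M_p(\gamma)\le C_b(1+Z)^{2/(p+2)} .
\]
So the right side of \eqref{eq:wlsi} is at most $C_bR^{-\nu}(1+Z)^{(p+2\beta)/(p+2)}$, and $2\beta\le1$.
\end{proof}

To use \eqref{eq:loj} we need a moment bound, and a positive $\eps$ pushes mass outward. The next result limits this push. It rests on the fact that, when $\eps>0$, the CVaR of $Q$ is below that of $P$, so $Q$ cannot have much excess mass far away.

\begin{Proposition}[The outward push is controlled by the dissipation]\label{prop:drift}
\[
\eps_+^{\,p}+\eps_+\F(Q)^{1+1/\nu}\le C\I .
\]
\end{Proposition}
\begin{proof}
Let $\eps>0$. Then $\lambda>0$, $\I>0$ and $M_1(\gamma)\le C$. Put
\[
\mu=\min(\nu,3),\qquad \rho=(4L^2/\I)^{1/(\mu+2)}\ge1,\qquad T=\int\jb x(f-\bar f)^2d\tP<\infty .
\]
By \eqref{eq:disp}, \eqref{eq:hardy} and the Cauchy--Schwarz inequality, $\W_1(Q,\gamma)\le C\sqrt\I\le C\rho^{1-\mu}$. Hence \eqref{eq:lin} gives
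\begin{equation}\label{eq:up}
\int\psi\,d(\gamma-\tP)\le-\Delta-\Sigma+C\rho^{1-\mu}.
\end{equation}
With $\psi_0=\psi-\int\psi\,d\tP$, the left side equals
\[
\int\psi_0(f-\bar f)^2d\tP+2\bar f\int\psi_0(f-\bar f)\,d\tP .
\]
We have $\psi_0\ge\kappa\jb x/2$ outside a fixed ball. By \eqref{eq:hardy}, the first term is therefore at least $\kappa T/2-C\I$. Splitting at $\jb x=\rho$, we bound the modulus of the second by
\[
C\I^{1/2}\Big(\int_{\jb x\le\rho}\jb x^4dP\Big)^{1/2}+CT^{1/2}\Big(\int_{\jb x>\rho}\jb x\,dP\Big)^{1/2}\le\frac\kappa4T+C\rho^{1-\mu},
\]
where we used $1<\mu<4$. Together with \eqref{eq:up}, this yields
\[
\Delta+\Sigma+T\le C\rho^{1-\mu},
\]
and all three terms on the left are nonnegative. In particular $\int_{\jb x>\rho}\jb x\,d\gamma\le2T+C\rho^{1-\mu}\le C\rho^{1-\mu}$. Thus $X\le C\rho^{-\mu}$ in Proposition \ref{prop:loj}, and
\[
\F(Q)\le C\rho^{-\mu+(\nu-\mu)\beta}.
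\]
If $\nu\le3$, then $\I\asymp\rho^{-p}$ and $\F(Q)\le C\rho^{-\nu}$. By \eqref{eq:sigma}, $\eps^{\nu-1}\le C\Sigma$, so $\eps\le C/\rho$, and the claim follows. If $\nu>3$, then $\I\asymp\rho^{-5}$ and $\eps=2\lambda\Delta\le C\rho^{-2}$. The choice of $\beta$ ensures $(3-(\nu-3)\beta)(1+1/\nu)\ge3$. So $\F(Q)^{1+1/\nu}\le C\rho^{-3}$, and the claim follows again.
\end{proof}

\section{Sharp rates and the effect of the penalty}\label{sec:rates}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\lambda\ge0$, and let $M_{\nu+2}(\Ppre)<\infty$. Every solution satisfies the following for all sufficiently large $t$.
\begin{enumerate}
\item[(a)] $c\,t^{-\nu/2}\le D(Q_t)\le\F(Q_t)\le C\,t^{-\nu/2}$.
\item[(b)] $M_{\nu+2}(Q_t)\le Ct$ and $\W_1(Q_t,P)\ge c\,t^{-(\nu-1)/2}$.
\item[(c)] If $\nu<3$, then
\[
\frac1t\int_0^t|\Delta(Q_s)|\,ds\asymp\frac{t^{-(\nu-1)/2}}{1+\lambda\,m(\sqrt t)},\qquad
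\frac1t\int_0^t\W_1(Q_s,P)\,ds\asymp t^{-(\nu-1)/2}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
There is $t_0\ge2+(1+2L)^2$ such that $|\eps_t|\le\eps_*$ for $t\ge t_0$. This is trivial if $\lambda=0$, and follows from Theorem \ref{thm:global} otherwise. We work on $[t_0,\infty)$, where Section \ref{sec:ineq} applies. We write $\F_t=\F(Q_t)$, $M_k=M_k(Q_t)$ and $Z_t=t^{p/2}\I_t$. Since $M_p<\infty=M_p(P)$, we have $\F_t>0$.

\medskip\noindent\emph{Step 1: a first moment bound.}
By Assumption \ref{ass},
\begin{equation}\label{eq:Lx}
\Lg\jb x^n=n\jb x^{n-2}\big(n-2-\nu+O(\jb x^{-\delta})\big).
\end{equation}
For a large constant $b$, the convex function $H=\jb x^p+b\jb x^{p-\delta}$ therefore satisfies $\Lg H\le C$. Since $0\le\nabla H\cdot\nabla\psi\le C\jb x^{p-1}$, Lemma \ref{lem:convex} gives
\[
\frac d{dt}\int H\,dQ_t\le C+C\eps_+M_{p-1}.
\]
Let $\Theta(z)=z\log z-z+1\ge0$, so that $\KL(\gamma\|P)=\int\Theta(e^\phi)\,dP$. Since $\Theta(z)\ge z$ for $z\ge e^2$,
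\begin{equation}\label{eq:excess}
\gamma(\phi>2)\le D,\qquad\text{and}\qquad \gamma\le e^2P\ \text{ on }\{\phi\le2\}.
\end{equation}
Suppose that $S=S(t)\ge1$ satisfies $\F_t\le CS^{-\nu}$. The set $\{\phi\le2,\ \jb x\le S\}$ contributes at most $CS$ to $M_{p-1}(\gamma)$, and its complement has $\gamma$-mass at most $CS^{-\nu}$. By H\"older's inequality and \eqref{eq:disp},
\[
M_{p-1}\le CS+CS^{-\nu/p}M_p^{1-1/p}.
\]
Integrate in time, take the supremum of $M_p$ over $[t_0,t]$, and absorb it by Young's inequality. This gives
\begin{equation}\label{eq:moment}
M_p(Q_t)\le Ct+C\int_{t_0}^t\eps_+S\,ds+C\Big(\int_{t_0}^t\eps_+S^{-\nu/p}ds\Big)^p .
\end{equation}
Choose $S=(\F_0/\F_t)^{1/\nu}$. By \eqref{eq:energy} and Proposition \ref{prop:drift}, $\eps_+\le CS'$. Since $1-\nu/p=2/p$, \eqref{eq:moment} becomes
\[
M_p(Q_t)\le C\big(t+\F_t^{-2/\nu}\big).
\]

\medskip\noindent\emph{Step 2: decay of the loss.}
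Let $K=t^{\nu/2}\F_t$, and apply \eqref{eq:loj} with $R^2=t+\F_t^{-2/\nu}$. Whenever $K\ge1$ we have $t\le R^2\le2t$, and so $K\le C(1+Z)^\theta$. By \eqref{eq:energy}, at a.e.\ such time,
\[
tK'=\tfrac\nu2K-Z\le\tfrac\nu2K+1-cK^{1/\theta}.
\]
The right side is negative for large $K$, because $\theta<1$. So $K$ is bounded, which is the upper bound in (a). By \eqref{eq:energy} it also follows that
\begin{equation}\label{eq:dyadic}
\int_t^{2t}(1+Z_s)\,ds\le Ct .
\end{equation}

\medskip\noindent\emph{Step 3: the sharp moment bound.}
Proposition \ref{prop:drift} gives $\eps_+\le Ct^{-1/2}Z^{1/p}$, so $\int_t^{2t}\eps_+\,ds\le C\sqrt t$ by \eqref{eq:dyadic}. By Step 2 we may take $S=\sqrt t$ in \eqref{eq:moment}. Summing over dyadic intervals, the two integrals there are at most $Ct$ and $Ct^{1/p}$. Hence $M_p(Q_t)\le Ct$.

\medskip\noindent\emph{Step 4: lower bounds in (a) and (b).}
Let $A=\{|x|>b\sqrt t\}$ for a fixed $b>0$. For large $t$,
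\[
P(A)\ge cb^{-\nu}t^{-\nu/2},\qquad \gamma_t(A)\le Cb^{-p}t^{-\nu/2},
\]
with $c,C$ independent of $b$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\gamma_t(A)\le\tfrac12P(A)\quad\Longrightarrow\quad D(Q_t)\ge\Theta(\tfrac12)P(A).
\end{equation}
For large $b$ the hypothesis of \eqref{eq:jensen} holds, and (a) follows. Similarly,
\[
\W_1(Q_t,P)\ge\int(|x|-b\sqrt t)_+\,d(P-Q_t)\ge(cb^{1-\nu}-Cb^{1-p})\,t^{(1-\nu)/2},
\]
which completes (b). For small $b$, the conclusion of \eqref{eq:jensen} contradicts Step 2. So $\gamma_t(A)>P(A)/2$ for such $b$, and by \eqref{eq:disp},
\begin{equation}\label{eq:M3}
M_3(Q_t)\ge c\,t^{(3-\nu)/2}.
\end{equation}

\medskip\noindent\emph{Step 5: upper bounds in (c).}
From now on $\nu<3$ and $\rho=\sqrt t$. Let $j$ satisfy $(\nu-2)_+<j\le1$, so that $2j+2>\nu$. On $\{\jb x\le\rho\}$ use $|f^2-\bar f^2|\le(f-\bar f)^2+2\bar f|f-\bar f|$ and \eqref{eq:hardy}. On the complement use Step 3. This gives
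\[
\int\jb x^j|f^2-\bar f^2|\,d\tP\le C\rho^{j+2}\I+C\I^{1/2}\rho^{j+1-\nu/2}+C\rho^{j-\nu}\le C\rho^{j-\nu}(1+Z).
\]
The same bound holds for $|1-\bar f^2|=|\int(f^2-\bar f^2)\,d\tP|$. Hence
\begin{equation}\label{eq:gt}
\int\jb x^j\,d|\gamma-\tP|\le C\rho^{j-\nu}(1+Z).
\end{equation}
Also $|d\tP/dP-1|\le C\min(|\eps|\jb x,1)$. Splitting at $|x|=\rho$, we get
\begin{equation}\label{eq:gp}
\int\jb x^j\,d|\gamma-P|\le C\rho^{j-\nu}(1+Z)+C|\eps|\,m(\rho).
\end{equation}

By \eqref{eq:lin}, $\Delta+\Sigma=\int\psi\,d(\tP-\gamma)+O(D)$. By \eqref{eq:sigma}, $\Delta\Sigma\ge0$; note that $\Sigma=0$ when $\eps=0$. So \eqref{eq:gt} with $j=1$ and Step 2 give
\[
|\Delta|+|\Sigma|\le C\rho^{1-\nu}(1+Z).
\]
We claim that $|\eps|m(\rho)$ obeys the same bound. If $\nu<2$, then \eqref{eq:loj} with $R=\rho$ gives $|\eps|\le C\rho^{-1}(1+Z)$, while $m(\rho)\le C\rho^{2-\nu}$. If $\nu\ge2$ and $\eps\ne0$, then $|\eps|\le C\sqrt{\F_t}\le C/\rho$. So $|\eps|m(\rho)\le C|\eps|m(1/|\eps|)\le C|\Sigma|$ by \eqref{eq:sigma}. This proves the claim. Using \eqref{eq:gp} with $j=1$ and $\W_1(Q_t,\gamma_t)\le D/L$, we conclude that
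\[
(1+\lambda m(\sqrt t))\,|\Delta(Q_t)|+\W_1(Q_t,P)\le C\,t^{(1-\nu)/2}(1+Z_t).
\]
Each rate in (c) is of order $t^{-e}$ with $e<1$, or of order $t^{-1/2}/\log t$. Summing over dyadic intervals with \eqref{eq:dyadic} therefore gives both upper bounds in (c). The interval $[0,t_0]$ contributes only $O(1/t)$. The lower bound for $\W_1$ follows from (b).

\medskip\noindent\emph{Step 6: lower bound for the CVaR error.}
Fix $j<1$ with $j>\max\{\nu-2,\,1-\delta\}$, and let $H=\jb x^3$. By \eqref{eq:Lx} and \eqref{eq:psi},
\[
\Lg H=-\frac{3(\nu-1)}\kappa\,\psi+O(\jb x^j).
\]
Moreover $\int\Lg H\,dP=0$, since the boundary term on a sphere of radius $s$ is $O(s^{1-\nu})$. Thus \eqref{eq:lin} and \eqref{eq:gp} give
\[
\int\Lg H\,d\gamma=\int\Lg H\,d(\gamma-P)\le C|\Delta|+C|\eps|m(\rho)+C\rho^{j-\nu}(1+Z).
\]
By \eqref{eq:excess} and Steps 2 and 3,
\[
M_2\le Cm(\rho)+C\rho^2D+C\rho^{2-p}M_p\le Cm(\rho).
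\]
Since $3<p$, Lemma \ref{lem:convex} applies to $H$ and yields
\[
\frac d{dt}M_3(Q_t)\le C\big(1+\lambda m(\sqrt t)\big)|\Delta(Q_t)|+C\,t^{(j-\nu)/2}(1+Z_t).
\]
Integrate from $t_0$ to $t$, using \eqref{eq:M3}, \eqref{eq:dyadic} and the monotonicity of $m$. We obtain
\[
c\,t^{(3-\nu)/2}\le C+C\big(1+\lambda m(\sqrt t)\big)\int_{0}^t|\Delta(Q_s)|\,ds+C\,t^{(2+j-\nu)/2}.
\]
Because $\nu<3$ and $j<1$, the first and last terms on the right are $o(t^{(3-\nu)/2})$. This gives the remaining lower bound in (c).
\end{proof}

Theorem \ref{thm:main} separates what the penalty does from what it does not do. With or without it, the flow fills the tail only out to a radius of order $\sqrt t$. The unfilled tail has mass of order $t^{-\nu/2}$ and first moment of order $t^{-(\nu-1)/2}$, and these fix the rates of the loss and of the Wasserstein-1 error. A tilt of size $\eps\lesssim t^{-1/2}$ applied to the filled region shifts the CVaR by an amount of order $\eps\,m(\sqrt t)$. When the variance is infinite, $m(\sqrt t)\to\infty$, and a small CVaR error suffices to compensate for the missing tail. The penalty thus corrects the tail statistic faster than it corrects the law itself.

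\section{Conclusion}\label{sec:concl}

For power-law targets, the CVaR-penalized flow of \cite{Gamage} exists from any finite sample and converges for every penalty weight, with loss of exact order $t^{-\nu/2}$. In the range $1<\nu<3$, the penalty improves the order of the time-averaged CVaR error exactly when the target has infinite variance. For $1<\nu<2$ the resulting rate $t^{-1/2}$ is independent of the tail index, which gives a precise sense in which the method is tail-agnostic.

Our results concern the continuous-time flow with a population target and a $C^1$ radial risk function. They do not cover the particle algorithm with an empirical target and a neural potential. They hold for every solution, but we do not prove uniqueness, and the constants are not explicit. The sharp CVaR rates are time averages. At individual times, Theorem \ref{thm:main}(a) gives $|\Delta(Q_t)|\le Ct^{-\nu/4}$ for $\lambda>0$. This already beats the unpenalized rate when $\nu<2$, and we leave open whether it can be improved to $t^{-1/2}$.

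\end{document}
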